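# Confidence Intervals with Correct Asymptotic Size and Optimal Length for a Time-Varying Autoregressive Parameter That May Reach Unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a confidence interval for the value at a given date of a time-varying first-order autoregressive parameter. The interval has correct asymptotic size, and is asymptotically similar, over a full Hölder ball of any order $\beta>1$. The date may therefore be one at which the series enters, leaves, or just touches a unit root regime. Such dates are excluded by the theorem of Andrews and Li (2025), and we show that the coverage probability of their interval can tend to zero there. The new interval uses a data-dependent window and normal critical values, and it allows conditional heteroskedasticity. Its length attains the minimax rate at every level of persistence, up to an arbitrarily slowly diverging factor that no asymptotically similar interval can avoid. On the parameter space of Andrews and Li, the rate at a unit root improves from $n^{-4/5}$ to $n^{-1}$. We also give a simultaneous confidence band.

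## 1 Introduction

The persistence of an economic time series can drift, so that the series is mean reverting in some periods and close to a random walk in others. Andrews and Li (2025), hereafter AL, study a time-varying parameter (TVP) AR(1) model of this kind. Their main result, Theorem 7.1, states that a confidence interval (CI) for the AR parameter $\rho(\tau)$ at sample fraction $\tau$ has coverage probability converging to $1-\alpha$ uniformly over a parameter space. Their CI is based on local least squares (LS) with a deterministic bandwidth $h$ such that $nh^5\to0$.

Their parameter space requires $1-\rho(s)=\kappa(s)/b$ near $\tau$, with $\kappa$ smooth and $\kappa(\tau)$ bounded away from zero. The closer $\rho(\tau)$ is to one, the flatter $\rho$ must be, and $\rho(\tau)=1$ forces $\rho\equiv1$ on a fixed neighborhood of $\tau$. Thus a transition between the two regimes cannot take place at the date of interest. The restriction matters. For the fixed function $\rho(s)=1-(s-\tau)^2$, we show that the coverage probability of AL's CI tends to zero whenever $nh^3\to\infty$.

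We introduce a CI that satisfies the conclusion of AL's theorem without this restriction. The result also drops their structural condition on the mean, their stationarity and conditional homoskedasticity conditions on the errors, and the requirement that the window be deterministic.

We also determine how short a valid CI can be. With $\delta=1-\rho(\tau)$, the minimax length has the following order.

| Parameter space | Minimax length |
|---|---|
| AL's parameter space, enlarged as in Section 4.1 | $\max\{\delta^{3/5}n^{-2/5},\ n^{-1}\}$ |
| Hölder ball, $1<\beta\le2$ | $\max\{(\delta/n)^{\beta/(2\beta+1)},\ n^{-\beta/(\beta+1)}\}$ |
| Hölder ball, $\beta>2$ | $\max\{(\delta/n)^{\beta/(2\beta+1)},\ \delta^{1/4}n^{-1/2},\ n^{-2/3}\}$ |

The new CI attains these rates up to any prescribed diverging factor. By comparison, AL's Theorems 7.2 and 7.3 give an estimation error of larger order than $\max\{\delta^{1/2}n^{-2/5},n^{-4/5}\}$. The last row shows that smoothness beyond two derivatives does not help at a unit root.

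The method uses observations before $\tau$ to find the order of magnitude of $\delta$ and to estimate the local shape of $\rho$. It then runs a bias-corrected LS regression forward from $\tau$ until the estimated variance of the score reaches a threshold. The stopping rule handles the endogenous initial condition, which can be of order $n^{1/2}$ just after a unit root spell. The results are asymptotic, and we do not study finite-sample tuning. The user must specify the smoothness class, but not its constants.

For constant parameters, uniformly valid CIs are given by Mikusheva (2007) and Andrews and Guggenberger (2014). Andrews, Li, and Zheng (2026) allow arbitrary initial conditions and GARCH errors, again with constant parameters. For TVP models bounded away from a unit root, Moulines, Priouret, and Roueff (2005) and Arkoun and Pergamenchtchikov (2016) obtain minimax estimation rates, and Karmakar, Richter, and Wu (2022) obtain confidence bands. Bykhovskaya and Phillips (2018) study functional local-to-unity models. We know of no earlier CI that is uniformly valid at a transition date.

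Several tools are borrowed. Obtaining normality at a unit root by stopping is due to Lai and Siegmund (1983). The fractional weights in Section 3.1 go back to Borisov and Konev (1977) and are used for stable TVP models by Arkoun and Pergamenchtchikov (2016). Our mean adjustment is a variant of that of So and Shin (1999), and the search over scales is in the spirit of Lepski (1990). Undersmoothing and explicit bias correction are classical; see Hall (1992). Lemma 4.1(c) is a form of Glaeser's (1963) inequality, and Lemma 4.2 follows the small-ball method of Simchowitz et al. (2018). The lower bounds use testing arguments as in Low (1997) and an approximation argument related to Bertanha and Moreira (2020).

Section 2 gives the model, Section 3 defines the procedures, and Section 4 states the results. The proofs are in the Supplemental Material. Limits are taken as $n\to\infty$. Results of AL are numbered as in arXiv:2411.00358.

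## 2 Model

We observe $Y_0,\dots,Y_n$, where
$$
Y_t=\mu_t+X_t,\qquad X_t=\rho_tX_{t-1}+e_t,\qquad \rho_t=\rho(t/n),\quad \mu_t=\mu(t/n). \tag{2.1}
$$
The functions $\rho$ and $\mu$ are deterministic, and $\{e_t\}$ is a martingale difference sequence. For $\tau\in(0,1)$, write
$$
g=1-\rho,\qquad g_t=g(t/n),\qquad \delta=g(\tau),\qquad t_0=\lfloor n\tau\rfloor .
$$

Two numbers index the parameter space of Section 4.1. The first is the smoothness $\beta>1$. The second, $\nu\in[0,1]$, specifies that the derivatives of $\rho$ are at most of order $\delta^\nu$. The full Hölder ball has $\nu=0$, and AL's structure corresponds to $(\beta,\nu)=(2,1)$.

Let $q=\lceil\beta\rceil-1$ and $\gamma=\min\{\beta,2\}$. For $N\ge1$ and $d\in(0,2]$, define
$$
\delta_N=N^{-\gamma/(\gamma+1-\nu)},\qquad \ell(d)=d^{(1-\nu)/\gamma},\qquad h_N(d)=\min\Big\{\ell(d),\ \big(d^{1-2\nu}/N\big)^{1/(2\beta+1)}\Big\}. \tag{2.2}
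$$
For $d\ge\delta_N$, the rate function is
$$
r_N(d)=\Big(\frac{d}{Nh_N(d)}\Big)^{1/2}=\max\Big\{\big(d^{\beta+\nu}N^{-\beta}\big)^{1/(2\beta+1)},\ d^{(\gamma-1+\nu)/(2\gamma)}N^{-1/2}\Big\}. \tag{2.3}
$$
For $0\le d<\delta_N$, put $r_N(d)=r_N(\delta_N)$. Both exponents of $d$ in (2.3) lie in $(0,2/3)$. For $\delta_N\le d'\le d$, direct calculation gives
$$
r_N(\delta_N)=\delta_N,\qquad 1\le \frac{r_N(d)}{r_N(d')}\le\Big(\frac d{d'}\Big)^{2/3},\qquad d^\nu h_N(d)^\beta\le r_N(d). \tag{2.4}
$$

## 3 Confidence Interval for $\rho(\tau)$

The construction depends on $(\beta,\nu)$ and a slowly diverging sequence $a_n$. We take $N=n$ for the CI and $N=n/\log n$ for the band. All windows below lie in the sample for large $n$.

### 3.1 Sequential Least Squares Estimators

The candidate orders of magnitude of $\delta$ are
$$
\mathcal D=\{2,1,1/2,1/4,\dots\}\cap[a_n^6\delta_N,2].
$$
For $d\in\mathcal D$, define a block length, a threshold, and an averaging length:
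$$
m_d=\lceil nh_N(d)/a_n\rceil,\qquad H_d=\frac{m_d}{a_nd},\qquad K_d=\lceil m_d^{3/4}d^{-1/4}\rceil . \tag{3.1}
$$
Let $\hat\mu_t$ be the projection of $K_d^{-1}\sum_{i=K_d+1}^{2K_d}Y_{t-i}$ onto $[-\log n,\log n]$. The regressor is $Z_t=Y_{t-1}-\hat\mu_t$. Its dependence on $d$ is suppressed.

The *blocks at scale $d$* are
$$
J_j=\{t:\ t_0-(2j+1)m_d<t\le t_0-2jm_d\},\quad j=0,\dots,q,\qquad J_+=\{t:\ t_0<t\le t_0+m_d\}.
$$
For $t\in J_j$, let
$$
w_t=\min\Big\{1,\ Z_t^{-2}\Big(H_d-\sum_{s\in J_j,\,s<t}Z_s^2\Big)_+\Big\},
$$
with $w_t=0$ if $Z_t=0$. These weights are predictable, and $\sum_{J_j}w_tZ_t^2\le H_d$. Equality holds if $\sum_{J_j}Z_t^2\ge H_d$, in which case we call the block *full*. Define
$$
\hat g_j(d)=-H_d^{-1}\sum_{t\in J_j}w_tZ_t\,\Delta Y_t,\qquad \Delta Y_t=Y_t-Y_{t-1}. \tag{3.2}
$$

### 3.2 Data-Dependent Scale and Pilot Estimator

Let $\hat d$ be the largest $d\in\mathcal D$ with $\hat g_0(d)>d/3$. If there is none, let $\hat d=\min\mathcal D$.

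At scale $d=\hat d$, let $\hat P$ be the polynomial of degree at most $q$ that solves
$$
H_d^{-1}\sum_{t\in J_j}w_tZ_t^2\,\hat P(t/n)=\hat g_j(d),\qquad j=0,\dots,q. \tag{3.3}
$$
If $J_0,\dots,J_q$ are full, there is a unique solution, because a polynomial whose $q+1$ weighted means vanish has $q+1$ distinct zeros. Otherwise, set $\hat P=0$.

### 3.3 The Confidence Interval

At scale $\hat d$, for $t,u\in J_+$, put
$$
\hat e_t=\Delta Y_t+\hat P(t/n)Z_t,\qquad D_u=\sum_{t=t_0+1}^uZ_t^2,\qquad V_u=\sum_{t=t_0+1}^uZ_t^2\hat e_t^2,\qquad H_+=H_{\hat d}/a_n .
$$
Let $T$ be the first $u\in J_+$ with $V_u\ge H_+$, or the last element of $J_+$ if there is none. Define
$$
\hat\rho_{n\tau}=1-\hat P(\tau)+\frac1{D_T}\sum_{t=t_0+1}^TZ_t\hat e_t,\qquad \hat s_{n\tau}=\frac{V_T^{1/2}}{D_T},\qquad CI_{n,\tau}=\big[\hat\rho_{n\tau}\pm\Phi^{-1}(1-\alpha/2)\,\hat s_{n\tau}\big], \tag{3.4}
$$
where $\Phi$ is the standard normal distribution function. Any convention may be used when a denominator is zero.

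Equivalently, $\hat\rho_{n\tau}$ is the LS estimator $1+D_T^{-1}\sum Z_t\Delta Y_t$ plus the bias correction $D_T^{-1}\sum Z_t^2(\hat P(t/n)-\hat P(\tau))$.

### 3.4 A Simultaneous Confidence Band

Take $N=n/\log n$, and compute $\hat d=\hat d_\tau$ and $\hat P=\hat P_\tau$ for each $\tau$. The band is
$$
CB_n(\tau)=\big[\,1-\hat P_\tau(\tau)\pm a_n^2\,r_N(\hat d_\tau)\,\big]. \tag{3.5}
$$

## 4 Asymptotics

### 4.1 Parameter Space

Fix $\varepsilon_1\in(0,1)$, $0<\varepsilon_2<\min\{\tau,1-\tau\}$, $L>0$, and $C_0\ge3$. Let $I=[\tau-\varepsilon_2,\tau+\varepsilon_2]$ and $\bar\delta=\max\{\delta,\delta_n\}$. A parameter $\lambda$ consists of $\rho$, $\mu$, and the law of $(X_0,e_1,\dots,e_n)$. The space $\Lambda_n=\Lambda_n(\beta,\nu)$ contains all $\lambda$ satisfying the following conditions.

(i) $|\rho|\le1$ on $[0,1]$, and $\rho\ge-1+\varepsilon_1$ on $I$.

(ii) On $I$, $|g^{(j)}|\le L\bar\delta^\nu$ for $1\le j\le q$, and $|g^{(q)}(s)-g^{(q)}(s')|\le L\bar\delta^\nu|s-s'|^{\beta-q}$.

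(iii) On $I$, $|\mu|\le C_0$ and $|\mu(s)-\mu(s')|\le C_0|s-s'|$.

(iv) For some filtration $\{\mathcal G_t\}$, $X_0$ is $\mathcal G_0$-measurable, $e_t$ is $\mathcal G_t$-measurable, and almost surely
$$
E(e_t|\mathcal G_{t-1})=0,\qquad \sigma_t^2:=E(e_t^2|\mathcal G_{t-1})\ge1/C_0,\qquad E(e_t^4|\mathcal G_{t-1})\le C_0 .
$$

(v) $EX_0^2\le C_0n$.

**Remark 4.1.** We read AL's parameter space with the uniform bound on $\kappa''$ that is used in the proof of their Lemma 7.8(a). It is then contained in $\Lambda_n(2,1)$ for suitable constants. Indeed, $g=\kappa/b$ and $\kappa(\tau)\ge\varepsilon_4$ imply $1/b\le\delta/\varepsilon_4$. After doubling $L$, it is also contained in $\Lambda_n(2,0)$.

Condition (iv) permits the conditional variance to be any predictable process that stays between fixed positive bounds. Outside $I$, no smoothness is required.

### 4.2 Correct Asymptotic Size

**Assumption 1 (Order of $a_n$).** $a_n\to\infty$, and $a_n\le\log n$ for large $n$.

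We write $|\cdot|$ for the length of an interval.

**Theorem 4.1 (Correct Asymptotic Size and Length of $CI_{n,\tau}$).** *Let $\beta>1$ and $\nu\in[0,1]$, and suppose Assumption 1 holds.*

*(a) We have*
$$
\sup_{\lambda\in\Lambda_n}\sup_{x\in\mathbb R}\Big|P_\lambda\Big(\frac{\hat\rho_{n\tau}-\rho(\tau)}{\hat s_{n\tau}}\le x\Big)-\Phi(x)\Big|\to0 .
$$
*In particular,*
$$
\liminf_{n\to\infty}\inf_{\lambda\in\Lambda_n}P_\lambda(\rho(\tau)\in CI_{n,\tau})=\limsup_{n\to\infty}\sup_{\lambda\in\Lambda_n}P_\lambda(\rho(\tau)\in CI_{n,\tau})=1-\alpha .
$$

*(b) $\inf_{\lambda\in\Lambda_n}P_\lambda\big(|CI_{n,\tau}|\le a_n^6\,r_n(\delta)\big)\to1$.*

Taking $x=0$ in part (a) gives a point-estimator version of AL's Corollary 7.1.

**Corollary 4.1 (Asymptotic Median-Unbiasedness).** *Under Assumption 1, $P_\lambda(\hat\rho_{n\tau}\le\rho(\tau))\to1/2$ uniformly over $\Lambda_n$.*

### 4.3 Optimality of the Length

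**Theorem 4.2 (Lower Bounds).** *Let $\alpha<1/2$. Let $\widetilde{CI}_n$ be any intervals with $\liminf_n\inf_{\Lambda_n}P_\lambda(\rho(\tau)\in\widetilde{CI}_n)\ge1-\alpha$.*

*(a) There is $c>0$, depending only on $\alpha$ and the constants defining $\Lambda_n$, such that*
$$
\liminf_{n\to\infty}\ \inf_{0\le d\le2-\varepsilon_1}\ \sup_{\lambda\in\Lambda_n:\,\delta=d}P_\lambda\big(|\widetilde{CI}_n|\ge c\,r_n(d)\big)\ge\tfrac12-\alpha .
$$

*(b) If also $\limsup_n\sup_{\Lambda_n}P_\lambda(\rho(\tau)\in\widetilde{CI}_n)\le1-\alpha$, then for every $A>0$,*
$$
\liminf_{n\to\infty}\sup_{\lambda\in\Lambda_n}P_\lambda\big(|\widetilde{CI}_n|\ge A\,r_n(\delta)\big)\ge1-2\alpha .
$$

Part (a) shows that $r_n(\delta)$ cannot be improved at any level of persistence. Part (b) shows that the diverging factor in Theorem 4.1(b) cannot be replaced by a constant for any asymptotically similar CI.

**Remark 4.2.** Without similarity, a constant factor suffices. For each $\eta>0$ there is a constant $a$ such that, with $a_n\equiv a$, both limits in Theorem 4.1 hold to within $\eta$. Otherwise, for each integer $k$, the choice $a=k$ would fail at some sample size $n_k\ge e^k$, with $n_k$ increasing. Setting $a_n=k$ for $n_k\le n<n_{k+1}$ would then contradict the theorem.

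The next result shows why a new CI is needed when $\nu=0$. Let $CI^{AL}_{n,\tau}$ be AL's CI. It contains $1$ only if the t-statistic for $\rho(\tau)=1$ lies between two fixed finite quantiles. This statistic comes from the LS regression of $Y_t$ on $(1,Y_{t-1})$ over $|t-t_0|\le\lfloor nh/2\rfloor$.

**Theorem 4.3 (Failure of the Local LS Interval at a Transition).** *Let $\rho(s)=1-c_0(s-\tau)^2$ for a fixed $c_0\in(0,1]$. Let $\mu=0$, $X_0=0$, and let the $e_t$ be i.i.d. $N(0,1)$. If $h\to0$ and $nh^3\to\infty$, then $P(\rho(\tau)\in CI^{AL}_{n,\tau})\to0$.*

Bandwidths with $nh^3=O(1)$ escape this theorem. They give a standard error of order at least $n^{-1/3}$ in the stationary case, whereas the optimal order for $\beta=2$ is $n^{-2/5}$.

### 4.4 Simultaneous Coverage

Fix $\varepsilon_2<\tau_1<\tau_2<1-\varepsilon_2$, and let $\mathcal T=[\tau_1,\tau_2]$. Let $\Lambda_n^B$ contain the $\lambda$ that satisfy (i)–(v) at every $\tau\in\mathcal T$ and for which $E(e^{xe_t}|\mathcal G_{t-1})\le e^{C_0x^2/2}$ for all $t$ and all real $x$.

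**Theorem 4.4 (Confidence Band).** *Let $N=n/\log n$.*

*(a) Under Assumption 1,*
$$
\inf_{\lambda\in\Lambda^B_n}P_\lambda\Big(\rho(\tau)\in CB_n(\tau)\text{ and }|CB_n(\tau)|\le a_n^7\,r_N(g(\tau))\text{ for all }\tau\in\mathcal T\Big)\to1 .
$$

*(b) Let $\nu=0$, $\beta\le2$, and $\alpha<1/2$. There is $c>0$ with the following property. Suppose a band $\widetilde{CB}_n$ has asymptotic simultaneous coverage at least $1-\alpha$ on $\mathcal T$, uniformly over $\Lambda_n^B$. Then*
$$
\liminf_{n\to\infty}\inf_{\delta_N\le d\le1}P_d\Big(\sup_{\tau\in\mathcal T}|\widetilde{CB}_n(\tau)|\ge c\,r_N(d)\Big)\ge\tfrac12-\alpha,
$$
*where $P_d$ has $\rho\equiv1-d$, $\mu=0$, $X_0=0$, and i.i.d. $N(0,1)$ errors.*

### 4.5 Preliminaries

In this section, $N$ is $n$ or $n/\log n$, and Assumption 1 holds. The norm of $L^p$ is $\|\cdot\|_p$. We take $p=4$ on $\Lambda_n$, and allow any fixed $p\ge4$ on $\Lambda_n^B$.

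The positive constants $c$ and $C$ may change from line to line. They depend only on the constants defining the parameter space, and $C$ may also depend on $p$. Inequalities hold for large $n$, uniformly in $\lambda$, $d$, and $\tau$. We drop the subscript $d$ from $m_d$, $H_d$, and $K_d$ when the scale is clear.

The event $\{|X_0|\le n\}$ is in $\mathcal G_0$ and has probability at least $1-C_0/n$. Conditioning on it preserves (iv) and (v). Hence we may and do assume $|X_0|\le n$.

Let $d^*$ be the smallest element of $\mathcal D$ that is at least $\delta$, and let $\mathcal D^*=\{d^*,2d^*\}\cap\mathcal D$. For $d\in\mathcal D^*$, the ratio $d/\max\{\delta,\delta_N\}$ lies in $[1,4a_n^6]$. So (2.4) gives
$$
r_N(d)\le3a_n^4\,r_N(\delta)\quad\text{for }d\in\mathcal D^*. \tag{4.1}
$$

Put $v_t=\hat\mu_t-\mu_{t-1}$. Then $Z_t=X_{t-1}-v_t$, and
$$
\Delta Y_t=-g_tZ_t+e_t+b_t,\qquad b_t:=\Delta\mu_t-g_tv_t . \tag{4.2}
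$$

**Lemma 4.1 (Scales and Local Variation).** *Let $d\in\mathcal D$.*

*(a) $1\le (N/n)\,a_n^2\,r_N(d)^2H\le2$, $\ 1/d\le K\le m$, and*
$$
Hd^2\ge (n/N)\,a_n^{-2}(d/\delta_N)^{2/3}\ge (n/N)\,a_n^2 .
$$

*(b) If $d\le n^{-1/2}$, then $md^2\le n^{-c}$. If $d>n^{-1/2}$, then $md\ge n^c$ and $m/n\le n^{-c}$.*

*(c) If $d\ge d^*$ and $|t-t_0|\le(2q+5)m$, then $|g_t-\delta|\le Cd/a_n$ and $g_t\le2d$. If in addition $d\in\mathcal D^*$ and $d>n^{-1/2}$, then $g_t\ge d/8$.*

**Lemma 4.2 (Information in a Block).** *If $d\ge d^*$ and $J$ is a block at scale $d$, then*
$$
P\Big(\sum_{t\in J}Z_t^2\le c\,m/d\Big)\le e^{-cmd}.
$$

The next lemma shows that a merely Lipschitz mean is harmless, however large $\beta$ is.

**Lemma 4.3 (Effect of the Mean).** *Let $d\ge d^*$, let $J$ be a block at scale $d$, and let $t\in J$.*

*(a) $\|b_t\|_p\le Cn^{-c}d^{1/2}$.*

*(b) If $d\le n^{-1/2}$, then $\sum_{s\in J}b_s^2\le Cn^{-c}$.*

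*(c) If $d\in\mathcal D^*$ and $d>n^{-1/2}$, then $\|Z_t\|_p\le Cd^{-1/2}$ and*
$$
\Big\|\max_{u\in J}\Big|\sum_{s\in J,\,s\le u}Z_sb_s\Big|\Big\|_{p/2}\le Cn^{-c}H^{1/2}.
$$

Define the error of the pilot estimator by
$$
F=\sup\big\{|\hat P(s)-g(s)|:\ |s-\tau|\le(2q+2)m_{\hat d}/n\big\}.
$$

**Lemma 4.4 (Selected Scale and Pilot Error).**

*(a) If $N=n$, then uniformly over $\Lambda_n$, $P(\hat d\in\mathcal D^*)\to1$ and $FH_{\hat d}^{1/2}=O_p(1)$.*

*(b) If $N=n/\log n$, then with probability tending to one uniformly over $\Lambda_n^B$, we have $\hat d\in\mathcal D^*$ and $F\le Ca_nr_N(\hat d)$ simultaneously for all $\tau\in\mathcal T$.*

# Supplemental Material

## A Theory

We abbreviate "with probability tending to one" by wp→1. We use two standard facts about martingale differences $\zeta_t$; see Hall and Heyde (1980, Chapter 2 and Corollary 3.1).

First, the Doob, Burkholder, and Minkowski inequalities give, for $s\ge2$,
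$$
\Big\|\max_u\Big|\sum_{t\le u}\zeta_t\Big|\Big\|_s\le C_s\Big(\sum_t\|\zeta_t\|_s^2\Big)^{1/2}. \tag{A.1}
$$
Second, consider a martingale difference array whose conditional variances sum to $1+o_p(1)$ and whose fourth moments sum to $o(1)$. Its row sums converge in distribution to $N(0,1)$.

### A.1 Proof of Theorem 4.1

It suffices to argue along an arbitrary sequence $\lambda_n\in\Lambda_n$. The quantities $\hat d$, $\hat P$, and $H_+$ are $\mathcal G_{t_0}$-measurable, and $T$ is a stopping time. By Lemma 4.4(a), $\hat d$ is one of two deterministic scales wp→1. Any statement in probability that holds at both scales therefore holds at $\hat d$.

*Step 1: no single regressor matters.* We claim that
$$
\max_{t\in J_+}Z_t^2/H_+\to_p0 . \tag{A.2}
$$
Let $d\in\mathcal D^*$. If $d>n^{-1/2}$, Lemma 4.3(c) gives $\max_{J_+}Z_t^2=O_p(m^{1/2}/d)$. This suffices, because $H/a_n=m/(a_n^2d)$ and $m\ge n^c$.

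Now let $d\le n^{-1/2}$. Since $|\rho_t|\le1$ and $\sigma_t^2\le C_0^{1/2}$, the process $X_t^2+C_0^{1/2}(n-t)$ is a nonnegative supermartingale. By (v), $\max_tX_t^2=O_p(n)$, and so $\max_{J_+}Z_t^2=O_p(n)$. Lemma 4.1(a) gives $H/a_n\ge a_n/d^2\ge a_nn$. This proves (A.2).

Choose constants $\eta_n\to0$, with $\eta_n\le1$, such that $\max_{J_+}Z_t^2\le\eta_nH_+$ wp→1. Let $S$ be the first $u\in J_+$ with $D_u\ge2C_0H_+$. By Lemma 4.2, $S$ exists wp→1. With $D_{t_0}=0$, define the predictable variables
$$
z_t=H_+^{-1/2}Z_t\,1\{t\in J_+,\ D_{t-1}<2C_0H_+,\ Z_t^2\le\eta_nH_+\},\qquad t>t_0 .
$$
We always have $z_t^2\le\eta_n$ and $\sum_tz_t^2\le2C_0+1$. Moreover, wp→1, $z_t=H_+^{-1/2}Z_t$ for all $t_0<t\le S$.

*Step 2: the estimated variance.* Since $\sum_tEz_t^4e_t^4\le C\eta_n$, inequality (A.1) with $s=2$ gives
$$
\max_u\Big|\sum_{t\le u}z_t^2(e_t^2-\sigma_t^2)\Big|\to_p0 . \tag{A.3}
$$
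By (4.2),
$$
\hat e_t-e_t=b_t+(\hat P(t/n)-g_t)Z_t . \tag{A.4}
$$
For the second term, Lemma 4.4(a) gives $F^2\sum_tz_t^2Z_t^2\le C\eta_nF^2H_+\to_p0$.

We also have $\sum_tz_t^2b_t^2\to_p0$. For $d\le n^{-1/2}$, this follows from Lemma 4.3(b). For $d>n^{-1/2}$, Lemma 4.3(a) and (c) give
$$
(a_n/H)\,E\sum_{J_+}Z_t^2b_t^2\le Cn^{-c}a_nm/H=Cn^{-c}a_n^2d\to0 .
$$
Thus $\sum_tz_t^2(\hat e_t-e_t)^2\to_p0$. By the Cauchy–Schwarz inequality, (A.3) remains true with $\hat e_t$ in place of $e_t$.

Let $A_u=\sum_{t_0<t\le u}z_t^2\sigma_t^2$. We have shown that $\max_{u\le S}|V_u/H_+-A_u|\to_p0$. Since $A_S\ge2$ wp→1, it follows that $T\le S$ and $V_{T-1}<H_+\le V_T$ wp→1. The increments of $A_u$ are at most $C\eta_n$, and $C_0^{-1}\le\sigma_t^2\le C_0^{1/2}$. Therefore
$$
A_T\to_p1,\qquad V_T/H_+\to_p1,\qquad c\le D_T/H_+\le C\quad\text{wp→1}. \tag{A.5}
$$

*Step 3: conclusion.* By (3.4) and (A.4),
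$$
\frac{\hat\rho_{n\tau}-\rho(\tau)}{\hat s_{n\tau}}=\frac{\sum_{t=t_0+1}^TZ_te_t}{V_T^{1/2}}+\frac{\sum_{t=t_0+1}^TZ_tb_t}{V_T^{1/2}}+R,\qquad |R|\le\frac{2FD_T}{V_T^{1/2}} .
$$
The martingale differences $z_te_t1\{t\le T\}$ have conditional variances summing to $A_T$ and fourth moments summing to $o(1)$. By (A.5), the first term converges in distribution to $N(0,1)$.

The second term is $o_p(1)$. For $d\le n^{-1/2}$, use the Cauchy–Schwarz inequality, Lemma 4.3(b), and (A.5). For $d>n^{-1/2}$, use Lemma 4.3(c) and $a_n\le\log n$.

Finally, $R=O_p(FH_+^{1/2})=O_p(a_n^{-1/2})$. Since $\Phi$ is continuous, this proves part (a).

By (A.5), Lemma 4.1(a), and (4.1), wp→1,
$$
|CI_{n,\tau}|\le C_\alpha H_+^{-1/2}\le C_\alpha a_n^{3/2}r_n(\hat d)\le3C_\alpha a_n^{11/2}r_n(\delta)
$$
for a constant $C_\alpha$. This proves part (b). ∎

### A.2 Proof of Lemma 4.1

(a) By (2.3) and (2.4),
$$
Nh_N(d)\,d=(d/r_N(d))^2\ge(d/\delta_N)^{2/3}\ge a_n^4 .
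$$
Hence $nh_N(d)/a_n\ge1$, and $ma_n/(nh_N(d))\in[1,2]$. This is the first claim. The bound on $Hd^2=md/a_n$ follows from the same display. Finally, $md\ge1$ implies $1/d\le m^{3/4}d^{-1/4}\le m$.

(b) We have $m/n\le2(4/(dN))^{1/(2\beta+1)}$. For $d>n^{-1/2}$, this is at most $n^{-c}$. After multiplication by $nd^2$, the bound is increasing in $d$, and it is at most $n^{-c}$ at $d=n^{-1/2}$. This gives $md^2\le n^{-c}$ for $d\le n^{-1/2}$.

Since $\gamma>1$, we have
$$
1/n\le\delta_N\le n^{-1/2-c}. \tag{A.6}
$$
Together with part (a), this gives $md\ge n^c$ for $d>n^{-1/2}$.

(c) Write $\ell=\ell(d)$, and note that $\ell\le2$. Since $\bar\delta\le d$, condition (ii) shows that $g'$ is Hölder of order $\gamma-1$ with constant $Ld^\nu$. So, for $|u|\le u_0:=\varepsilon_2\ell/2$,
$$
|g(\tau+u)-\delta-g'(\tau)u|\le Ld^\nu|u|^\gamma=Ld(|u|/\ell)^\gamma\le Ld|u|/\ell .
$$
Because $g(\tau\pm u_0)\ge0$, we obtain $|g'(\tau)|u_0\le(1+L)d$. Thus $|g(\tau+u)-\delta|\le Cd|u|/\ell$ for $|u|\le u_0$. The first two claims follow from $m/n\le2\ell/a_n$ and $\delta\le d$.

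If $d\in\mathcal D^*$ and $d>n^{-1/2}$, then $d^*\ne\min\mathcal D$ by (A.6). Hence $\delta>d^*/2\ge d/4$, which gives the last claim. ∎

### A.3 Proof of Lemma 4.2

Let $k=\lceil1/(4d)\rceil$, so that $k\le K$ and $1/(4d)\le k\le9/(4d)$. Since $\hat\mu_t$ is $\mathcal G_{t-1-K}$-measurable, recursive substitution gives
$$
Z_t=B_t+\zeta_t,\qquad \zeta_t=\sum_{i=1}^k\Big(\prod_{l=1}^{i-1}\rho_{t-l}\Big)e_{t-i},
$$
where $B_t$ is $\mathcal G_{t-1-k}$-measurable. Each product lies in $[1/2,1]$. This is trivial if $k=1$, and otherwise follows from $g_s\le2d$ and $2d(k-1)\le1/2$.

Conditionally on $\mathcal G_{t-1-k}$, the variable $\zeta_t$ has mean zero, variance at least $k/(4C_0)$, and fourth moment at most $Ck^2$. Hence
$$
E(Z_t^4|\mathcal G_{t-1-k})\le C\,\big(E(Z_t^2|\mathcal G_{t-1-k})\big)^2 .
$$
Let $\iota_t=1\{Z_t^2\ge k/(8C_0)\}$. The Paley–Zygmund inequality gives $E(\iota_t|\mathcal G_{t-1-k})\ge\pi_0$ for a constant $\pi_0>0$.

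Split $J$ into its $k$ residue classes modulo $k$. Each has at least $m/(2k)$ elements. Since $\iota_t$ is $\mathcal G_{t-1}$-measurable, successive conditioning shows that, for each class,
$$
E\exp\Big(-\sum_{t\text{ in the class}}\iota_t\Big)\le(1-\pi_0/2)^{m/(2k)}\le e^{-\pi_0m/(4k)} .
$$
By Jensen's inequality, the same bound holds for $E\exp(-k^{-1}\sum_J\iota_t)$. Markov's inequality now gives
$$
P\Big(\sum_J\iota_t\le\pi_0m/8\Big)\le e^{-\pi_0m/(8k)} .
$$
Outside this event, $\sum_JZ_t^2\ge\pi_0mk/(64C_0)\ge cm/d$. ∎

### A.4 Proof of Lemma 4.3

Let $\bar X_t=K^{-1}\sum_{i=K+1}^{2K}X_{t-i}$. The projection defining $\hat\mu_t$ is 1-Lipschitz and fixes $\mu_{t-1}$ for large $n$. By (iii),
$$
|v_t|\le2\log n,\qquad |v_t|\le|\bar X_t|+\frac{CK}n,\qquad |v_{t+1}-v_t|\le\frac{|X_{t-K}|+|X_{t-2K}|}K+\frac Cn . \tag{A.7}
$$

We first record a moment bound. Suppose $0<\kappa\le g_s\le2-\varepsilon_1$ on a range of dates and on the $\lceil\kappa^{-1}\log^2n\rceil$ dates before it. Then, for variables and averages within that range,
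$$
\|X_s\|_p\le C\kappa^{-1/2},\qquad\|\bar X_t\|_p\le C\kappa^{-1}K^{-1/2}. \tag{A.8}
$$
To see this, note that $|\rho_s|\le1-c\kappa$, and substitute recursively back to the start of the enlarged range. The value of $X$ there has $L^p$ norm at most $Cn$. It therefore contributes at most $Cn\exp(-c\log^2n)\le C/n$.

In $X_s$, the squared coefficients of the errors sum to at most $C/\kappa$. In $K\bar X_t$, the coefficients are bounded by $C/\kappa$ and their absolute values sum to at most $CK/\kappa$. Their squares thus sum to at most $CK/\kappa^2$. Inequality (A.1) gives (A.8).

(a) Since $d\ge1/n$, we have $|\Delta\mu_t|\le C_0n^{-1/2}d^{1/2}$. If $g_t\le n^{-1/8}$, then $g_t\le2d$ and (A.7) give $|g_tv_t|\le Cn^{-1/16}d^{1/2}\log n$.

Suppose $g_t>n^{-1/8}$. Then $d>n^{-1/8}/2$, and so $K\le Cn^{25/32}$. Since $|g'|\le2L$ on $I$, we have $g_s\ge g_t/2$ on the $cn^{7/8}$ dates before $t$. Thus (A.8) applies with $\kappa=g_t/2$, and
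$$
\|g_tv_t\|_p\le C(K^{-1/2}+dK/n)\le Cn^{-c}d^{1/2}.
$$
The last step uses $Kd\ge(md)^{3/4}\ge n^c$.

(b) We have $|b_s|\le Cd\log n$ on $J$. Now apply Lemma 4.1(b).

(c) Put $\theta=(md)^{-1/4}$. Then $\theta\le n^{-c}$ and $\theta m\le K\le2\theta m$. By Lemma 4.1(b) and (c), (A.8) applies with $\kappa=d/8$ on the range $|s-t_0|\le(2q+4)m$. Hence
$$
\|X_s\|_p\le Cd^{-1/2},\qquad \|v_t\|_p\le C(d^{-1}K^{-1/2}+K/n)\le Cn^{-c}d^{-1/2}. \tag{A.9}
$$
This proves the bound on $\|Z_t\|_p$.

Using $g_sX_{s-1}=e_s-\Delta X_s$, we obtain the identity
$$
Z_sb_s=Z_s\Delta\mu_s+g_sv_s^2-v_se_s+v_s\Delta X_s .
$$
If $J$ starts at $u_1+1$, summation by parts gives
$$
\sum_{s=u_1+1}^uv_s\Delta X_s=v_{u+1}X_u-v_{u_1+1}X_{u_1}-\sum_{s=u_1+1}^u(v_{s+1}-v_s)X_s .
$$
By (A.1), (A.7), (A.9), and Hölder's inequality, the resulting five terms satisfy
$$
\begin{aligned}
\Big\|\sum_J|Z_s\Delta\mu_s|\Big\|_{p/2}&\le Cmd^{-1/2}/n\le Cn^{-1/2}(m/d)^{1/2},\\
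\Big\|\sum_Jg_sv_s^2\Big\|_{p/2}&\le C\Big(\frac m{dK}+\frac{mdK^2}{n^2}\Big)\le C\big(\theta+(m/n)^2\big)(m/d)^{1/2},\\
\Big\|\max_u\Big|\sum_{s=u_1+1}^uv_se_s\Big|\Big\|_{p/2}&\le Cn^{-c}(m/d)^{1/2},\\
\Big\|\max_{u_1\le u\le u_1+m}|v_{u+1}X_u|\Big\|_{p/2}&\le Cm^{1/p}d^{-1/2}\log n\le Cm^{-1/4}(\log n)(m/d)^{1/2},\\
\Big\|\sum_J|v_{s+1}-v_s||X_s|\Big\|_{p/2}&\le C\Big(\frac m{dK}+\frac{m}{nd^{1/2}}\Big)\le C(\theta+n^{-1/2})(m/d)^{1/2}.
\end{aligned}
$$
By Lemma 4.1(b), each is at most $Cn^{-c}(m/d)^{1/2}$. Since $m/d=a_nH$ and $a_n\le\log n$, the result follows. ∎

### A.5 Proof of Lemma 4.4

By (3.2) and (4.2),
$$
\hat g_j(d)=H^{-1}\sum_{J_j}w_tZ_t^2g_t-\xi_j(d)-\xi_j'(d), \tag{A.10}
$$
where
$$
\xi_j(d)=H^{-1}\sum_{J_j}w_tZ_te_t,\qquad \xi_j'(d)=H^{-1}\sum_{J_j}w_tZ_tb_t .
$$

*Step 1: deterministic implications.* Suppose that, for every $d\in\mathcal D$ with $d\ge d^*$,
$$
J_0,\dots,J_q\text{ are full},\qquad|\xi_0(d)|\le d/48,\qquad|\xi_0'(d)|\le d/48 . \tag{A.11}
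$$
By (A.10) and Lemma 4.1(c), $|\hat g_0(d)-\delta|\le d/12$ for all these $d$. If $d\ge4d^*$, then $\hat g_0(d)\le d/4+d/12=d/3$. If $d^*\neq\min\mathcal D$, then $\delta>d^*/2$, and so $\hat g_0(d^*)>d^*/3$. Hence $\hat d\in\mathcal D^*$.

Let $d=\hat d$, and let $Q$ be the Taylor polynomial of $g$ at $\tau$ of degree $q$. By (ii) and (2.4), $|g(s)-Q(s)|\le Cr_N(d)$ for $|s-\tau|\le(2q+2)m/n$.

By (3.3) and (A.10), the weighted mean of $\hat P-Q$ over $J_j$ is at most $Cr_N(d)+|\xi_j(d)|+|\xi_j'(d)|$ in absolute value. The polynomial $\hat P-Q$ takes this mean value at some point in the convex hull of $J_j/n$. These $q+1$ points are at least $m/n$ apart and lie within $(2q+2)m/n$ of $\tau$. Lagrange interpolation therefore gives
$$
F\le C\Big(r_N(\hat d)+\max_{0\le j\le q}\big(|\xi_j(\hat d)|+|\xi_j'(\hat d)|\big)\Big). \tag{A.12}
$$

*Step 2: stochastic bounds.* Let $d\ge d^*$. Since $H=m/(a_nd)$, Lemma 4.2 shows that a block fails to be full with probability at most $e^{-cmd}$.

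The coefficients $w_tZ_t$ are predictable, and their squares sum to at most $H$. Hence
$$
E\xi_j(d)^2\le C/H\ \text{ on }\Lambda_n,\qquad P(|\xi_j(d)|>x)\le2e^{-Hx^2/(2C_0)}\ \text{ on }\Lambda_n^B . \tag{A.13}
$$
The second bound follows from the usual exponential supermartingale.

By the Cauchy–Schwarz inequality, $|\xi_j'(d)|\le(H^{-1}\sum_{J_j}b_t^2)^{1/2}$. Also, $H\xi_j'(d)$ is a convex combination of two partial sums of $Z_tb_t$ over $J_j$. Lemma 4.3 thus gives
$$
\|\xi_j'(d)\|_p\le Cn^{-c}d\quad(d\ge d^*),\qquad\|\xi_j'(d)\|_{p/2}\le Cn^{-c}H^{-1/2}\quad(d\in\mathcal D^*). \tag{A.14}
$$

*Step 3: part (a).* The grid $\mathcal D$ is geometric and has $O(\log n)$ elements. By Lemma 4.1(a), the probability that (A.11) fails for some $d\ge d^*$ is at most
$$
C\sum_{d\in\mathcal D}\Big(e^{-cm_dd}+\frac1{H_dd^2}+n^{-c}\Big)\le Ca_n^{-2}+Cn^{-c}\log n\to0 .
$$
Lemma 4.1(a) also gives $r_n(d)\le CH_d^{-1/2}$. Now apply (A.12)–(A.14) at the two scales in $\mathcal D^*$.

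*Step 4: part (b).* Here $Hd^2\ge a_n^2\log n$. Take $p$ large, and recall that $c$ does not depend on $p$. For each $d\ge d^*$, Step 2 shows that (A.11) fails with probability at most $Cn^{-2}$. For $d\in\mathcal D^*$, outside an event of probability at most $Cn^{-2}$,
$$
|\xi_j(d)|+|\xi_j'(d)|\le C(H^{-1}\log n)^{1/2}\le Ca_nr_N(d).
$$
For given $d$ and $j$, these events depend on $\tau$ only through $t_0$. As $\tau$ ranges over $\mathcal T$, only $O(n\log n)$ distinct events are involved. A union bound and (A.12) complete the proof. ∎

### A.6 Proof of Theorem 4.2

In this proof, $\mu=0$, $X_0=0$, and the $e_t$ are i.i.d. $N(0,1)$. If $P$ and $\tilde P$ are the laws of the data under $g$ and $\tilde g$, their Kullback–Leibler divergence is
$$
KL(P,\tilde P)=\tfrac12\sum_{t=1}^n(g_t-\tilde g_t)^2\,E_PX_{t-1}^2 . \tag{A.15}
$$
By Pinsker's inequality, their total variation distance is at most $(KL/2)^{1/2}$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\varphi(0)=1$.

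(a) Fix a value $\delta\in[0,2-\varepsilon_1]$. Write $\ell=\ell(\bar\delta)$, $h=h_n(\bar\delta)$, $r=r_n(\delta)$, and $\omega=(r/\bar\delta^\nu)^{1/\beta}$. By (2.2)–(2.4),
$$
r\le\bar\delta,\qquad \omega\le2,\qquad \min\{\omega,\ell\}=h,\qquad nh\ge1/2 .
$$
For $\delta\le1$, define
$$
g^0(s)=\delta+c_0\bar\delta^\nu|s-\tau|^\gamma,\qquad g^1(s)=g^0(s)+\eta r\,\varphi((s-\tau)/\omega).
$$
For $\delta>1$, take $g^0\equiv\delta$ and subtract the bump instead. If the constants $c_0,\eta>0$ are small, both functions satisfy (i) and (ii). Let $P_0$ and $P_1$ be the corresponding laws.

With $u=t/n-\tau$, we claim that
$$
E_0X_t^2\le C/G,\qquad G:=\bar\delta+\bar\delta^\nu|u|^\gamma=\bar\delta\,(1+|u/\ell|^\gamma). \tag{A.16}
$$
For $\delta>1$, this is immediate, because $|\rho|\le1-\varepsilon_1$.

For $\delta\le1$, we have $\rho_s^2\le\exp(-cg^0_s)$, and so
$$
E_0X_t^2\le\sum_{j=0}^{t-1}\exp\Big(-c\sum_{i=0}^{j-1}g^0_{t-i}\Big).
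$$
The terms with $j<\max\{2,1/G\}$ contribute at most $C/G$.

Let $j\ge\max\{2,1/G\}$. On $0\le i<j$, the maximum of $|u-i/n|$ is attained at an endpoint and is at least $\max\{|u|,(j-1)/(2n)\}$. At least $j/4$ indices next to that endpoint give at least half of the maximum. Therefore
$$
\sum_{i=0}^{j-1}g^0_{t-i}\ge cj\big(\delta+\bar\delta^\nu|u|^\gamma+\bar\delta^\nu(j/n)^\gamma\big).
$$
The right side is at least $cjG$ if $\delta=\bar\delta$ or $|u|\ge\ell$. In the remaining case, $\bar\delta=\delta_n$ and $G\le2\bar\delta$. Then $j/n\ge1/(2n\delta_n)=\ell/2$, so the right side is again at least $cjG$. Summing the geometric series proves (A.16).

Since $\gamma>1$, the function $(1+|x|^\gamma)^{-1}$ is integrable. By (A.15) and (A.16),
$$
KL(P_0,P_1)\le C\eta^2r^2\,n\min\{\omega,\ell\}/\bar\delta=C\eta^2 .
$$
Under $P_0$, the interval $\widetilde{CI}_n$ therefore contains both $1-g^0(\tau)$ and $1-g^1(\tau)$ with probability at least $1-2\alpha-C\eta-o(1)$, uniformly in $\delta$. These points are $\eta r$ apart. Taking $\eta$ small proves part (a).

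(b) Now put $h=n^{-1/(2\beta+1)}$ and $r=h^\beta=r_n(1)$. For smooth compactly supported $f$, let $P_f$ be the law under $\rho(s)=rf((s-\tau)/h)$. If the $(\beta-q)$-Hölder constant of $f^{(q)}$ is at most $L/2$, this parameter is in $\Lambda_n$ for large $n$.

Under $P_0$, which now denotes the case $f=0$, the variables $Y_1,\dots,Y_n$ are i.i.d. $N(0,1)$. Let $\|f\|$ be the $L^2(\mathbb R)$ norm. Since $nhr^2=1$, the law of large numbers and the martingale central limit theorem give
$$
\log\frac{dP_f}{dP_0}=S_n(f)-\frac{\|f\|^2}2+o_p(1),\qquad S_n(f):=\sum_t\rho_tY_{t-1}Y_t\to_dN(0,\|f\|^2).
$$

Let $f_1$ be any smooth compactly supported function with $f_1(0)=0$, and put $\phi_n=1\{0\in\widetilde{CI}_n\}$. Every subsequence has a further subsequence along which $(\phi_n,S_n(f_1))\to_d(\phi,S)$ under $P_0$. Along it, Le Cam's third lemma gives, for every real $x$,
$$
P_{xf_1}(0\in\widetilde{CI}_n)\to E\big[\phi\exp(xS-x^2\|f_1\|^2/2)\big].
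$$
The limit is analytic in $x$. It equals $1-\alpha$ for small $|x|$, because the parameter is then in $\Lambda_n$ and has $\rho(\tau)=0$. Hence it equals $1-\alpha$ at $x=1$. It follows that $P_{f_1}(0\in\widetilde{CI}_n)\to1-\alpha$ along the whole sequence.

Choose $f(x)=A\varphi(x/B)$, with $B$ so large that the Hölder constant of $f^{(q)}$ is at most $L/2$. Functions $f_1$ as above approximate $f$ arbitrarily well in $L^2(\mathbb R)$. By (A.15), $KL(P_f,P_{f_1})\to\|f-f_1\|^2/2$. Hence $P_f(0\in\widetilde{CI}_n)\to1-\alpha$.

The true value under $P_f$ is $Ar$, so also $P_f(Ar\in\widetilde{CI}_n)\to1-\alpha$. Thus $|\widetilde{CI}_n|\ge Ar\ge Ar_n(1-Ar)$ with probability at least $1-2\alpha-o(1)$. ∎

### A.7 Proof of Theorem 4.3

Let $T_1,\dots,T_2$ be the regression window. Its length is $m\sim nh$, and $m/n^{2/3}\to\infty$. The proof of (A.16), with $\delta=\nu=0$ and $\gamma=2$, applies to any fixed $c_0\in(0,1]$. It gives
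$$
EX_t^2\le \frac{C}{n^{-2/3}+(t/n-\tau)^2}.
$$
With sums taken over the window, it follows that
$$
\sum X_{t-1}^2=O_p(n^{4/3})=o_p(m^2),\qquad X_{T_1-1}^2+X_{T_2}^2=O_p(h^{-2})=o_p(m).
$$
It also follows that $E(g_tX_{t-1})^2\le Ch^2$ on the window. So $\sum(\Delta X_t)^2=m(1+o_p(1))$. The mean $\bar X$ of the regressor satisfies $\bar X^2\le m^{-1}\sum X_{t-1}^2=o_p(m)$.

The numerator of the t-statistic for $\rho(\tau)=1$ is therefore
$$
\sum(X_{t-1}-\bar X)\Delta X_t=\tfrac12\Big(X_{T_2}^2-X_{T_1-1}^2-\sum(\Delta X_t)^2\Big)-\bar X(X_{T_2}-X_{T_1-1})=-\tfrac m2(1+o_p(1)).
$$
Its denominator is $\hat\sigma(\sum(X_{t-1}-\bar X)^2)^{1/2}$, where $\hat\sigma^2$ is the residual variance. By the minimizing property of LS, $\hat\sigma^2\le Cm^{-1}\sum(\Delta X_t)^2=O_p(1)$. So the denominator is $o_p(m)$, and the statistic diverges to $-\infty$ in probability. ∎

### A.8 Proof of Theorem 4.4

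(a) On the event in Lemma 4.4(b), for every $\tau\in\mathcal T$,
$$
|1-\hat P_\tau(\tau)-\rho(\tau)|\le Ca_nr_N(\hat d_\tau)\le a_n^2r_N(\hat d_\tau).
$$
By (4.1), $|CB_n(\tau)|\le6a_n^6r_N(g(\tau))\le a_n^7r_N(g(\tau))$.

(b) Let $h=h_N(d)$ and $r=r_N(d)$. Since $\nu=0$, $\beta\le2$, and $d\ge\delta_N$, we have $h=(d/N)^{1/(2\beta+1)}$ and $r=h^\beta$.

Choose $M\ge n^c$ points $s_1<\dots<s_M$ in $\mathcal T$ that are at least $3h$ apart. Let $Q_j$ be the Gaussian law under
$$
g^j(s)=d+\eta r\,\varphi((s-s_j)/h).
$$
For small $\eta$, these parameters are in $\Lambda_n^B$. Under $Q_j$, $EX_t^2\le C/d$. So (A.15) gives
$$
KL(Q_j,P_d)\le C\eta^2r^2nh/d=C\eta^2\log n .
$$

Let $R_j=dQ_j/dP_d$ and $\tilde R_j=R_j1\{R_j\le M^{1/2}\}$. Write $E_d$ for expectation under $P_d$. Since $E_{Q_j}(\log R_j)_+\le KL(Q_j,P_d)+1$, Markov's inequality gives
$$
E_d(R_j-\tilde R_j)=Q_j(R_j>M^{1/2})\le C\eta^2+o(1).
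$$
We also have $E_d\tilde R_j^2\le M^{1/2}$.

The bumps occupy disjoint time intervals. Under $P_d$, the variables $R_j-1$ are therefore martingale differences in $j$. Center $\tilde R_j$ and $R_j-\tilde R_j$ separately at their conditional means. Bounding the first sum in $L^2$ and the second in $L^1$ gives
$$
E_d\Big|M^{-1}\sum_jR_j-1\Big|\le M^{-1/4}+C\eta^2+o(1).
$$

Consider the event that $\widetilde{CB}_n(s_j)$ contains $1-d-\eta r$ for some $j$. It has probability at least $1-\alpha-o(1)$ under every $Q_j$. By the last display, it has probability at least $1-\alpha-C\eta^2-o(1)$ under $P_d$.

Under $P_d$, the band also contains the constant $1-d$ throughout $\mathcal T$ with probability at least $1-\alpha-o(1)$. When both events occur, its width is at least $\eta r$ at some $s_j$. Taking $\eta$ small completes the proof. ∎

## References

Andrews, D. W. K., and P. Guggenberger (2014). A conditional-heteroskedasticity-robust confidence interval for the autoregressive parameter. *Review of Economics and Statistics* 96.

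Andrews, D. W. K., and M. Li (2025). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. *Quantitative Economics* 16, 823–858. arXiv:2411.00358.

Andrews, D. W. K., M. Li, and Y. Zheng (2026). Initial-condition-robust inference in autoregressive models. arXiv:2602.09382.

Arkoun, O., and S. Pergamenchtchikov (2016). Sequential robust estimation for nonparametric autoregressive models. *Sequential Analysis* 35. arXiv:1304.4848.

Bertanha, M., and M. J. Moreira (2020). Impossible inference in econometrics: Theory and applications. *Journal of Econometrics* 218.

Borisov, V. Z., and V. V. Konev (1977). Sequential estimation of parameters of discrete processes. *Automation and Remote Control* 38.

Bykhovskaya, A., and P. C. B. Phillips (2018). Boundary limit theory for functional local to unity regression. *Journal of Time Series Analysis* 39.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13.

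Hall, P. (1992). Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density. *Annals of Statistics* 20.

Hall, P., and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Karmakar, S., S. Richter, and W. B. Wu (2022). Simultaneous inference for time-varying models. *Journal of Econometrics* 227.

Lai, T. L., and D. Siegmund (1983). Fixed accuracy estimation of an autoregressive parameter. *Annals of Statistics* 11.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Mikusheva, A. (2007). Uniform inference in autoregressive models. *Econometrica* 75.

Moulines, E., P. Priouret, and F. Roueff (2005). On recursive estimation for time varying autoregressive processes. *Annals of Statistics* 33.

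Simchowitz, M., H. Mania, S. Tu, M. I. Jordan, and B. Recht (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Proceedings of the 31st Conference on Learning Theory*.

So, B. S., and D. W. Shin (1999). Recursive mean adjustment in time-series inferences. *Statistics & Probability Letters* 43.
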